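# A SHORT PROOF OF THE RATE OF RANDOM COORDINATE DESCENT FOR SMOOTH CONVEX OPTIMIZATION WITH ONE LINEAR CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the rate stated by Necoara and Patrascu for their random two-block coordinate descent method. The objective is convex with block-wise Lipschitz gradient, and it is minimized under one linear equality constraint. Suppose that the starting point is feasible, that its level set lies within distance $R$ of a minimizer, and that the matrix $Q$ describing the mean step has second smallest eigenvalue $\lambda_2(Q)>0$. We show that the expected optimality gaps of all the iterates sum to at most $R^2/\lambda_2(Q)$, so the gap after $k$ steps is at most $R^2/(\lambda_2(Q)(k+1))$. The proof observes that the squared step lengths sum to at most $R^2$, and then expands one square. It needs no nonlinear recursion and reaches the stated constant, which the recursion in the original proof misses by a factor of two.

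**Key words.** random coordinate descent, coupled constraint, convex optimization over networks, rate of convergence

**AMS subject classifications.** 90C06, 90C25, 90C52

## 1. Introduction.

When the agents of a network share a fixed resource, a change made by one agent has to be offset by another. Coordinate descent for such problems therefore moves two blocks at a time. Necoara and Patrascu [1] draw the two blocks at random from the edges of a communication graph. For a convex objective with block-wise Lipschitz gradient, their main result [1, Theorem 3.3] is

$$\phi_k-f^*\le \frac{R^2(x_0)}{\lambda_2(Q)\,k}. \tag{1.1}$$

Here $\phi_k$ is the expected objective value after $k$ steps, $R(x_0)$ is the radius of the initial level set, and $Q$ is the matrix describing the mean step.

Two techniques for such estimates go back to Nesterov [2]. The first bounds the gradient norm from below by the optimality gap and solves a quadratic recursion. It is used in [1] and in [3, 4]. The recursion obtained in [1] yields only twice the right-hand side of (1.1), as we check in Section 3.2.

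The second technique telescopes a squared distance to a minimizer. Lu and Xiao [5] and Lee and Wright [6] developed it for problems without coupling constraints, and [6] uses it to show that the expected gaps are summable. The closest work for coupled constraints is that of Fan, Xu and Ying [7], who treat separable objectives on the complete graph with one particular choice of probabilities. The norm defined by the pseudoinverse of the mean step matrix appears in [3, 8]. It serves as a Lyapunov function for separable strongly convex problems in [9].

We follow the second technique, in this norm. With a general graph and general probabilities, the obstacle is the second-order term produced by each step. We control it by one observation: *along every run of the method, the squared step lengths sum to at most $R^2(x_0)$.* This follows by testing the level set in the direction of the edge with the smallest Lipschitz constant. We are not aware of an earlier use of this observation. With it, (1.1) follows in a few lines for any graph and probabilities with $\lambda_2(Q)>0$. If $\lambda_2(Q)=0$, then (1.1) asserts nothing.

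Section 2 fixes the model. Section 3 recalls the method, proves the rate together with the two auxiliary facts that [1] quotes from elsewhere, and compares the two proofs.

## 2. Problem formulation.

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, and let $a\in\mathbb{R}^n$ be nonzero. The problem is

$$f^*=\min_{x\in S} f(x),\qquad S=\{x\in\mathbb{R}^n:\ a^Tx=0\}. \tag{2.1}$$

Its solution set $X^*$ is assumed nonempty. Since $S$ is a subspace, every $x^*\in X^*$ satisfies

$$\langle\nabla f(x^*),s\rangle=0\qquad\forall s\in S. \tag{2.2}$$

The variables are split into $N\ge2$ blocks of sizes $n_i\ge 1$, and $I_n=[U_1\ \cdots\ U_N]$ is the corresponding partition of the identity. We write $v_i=U_i^Tv$ for the $i$th block of a vector $v$, and $\nabla_if=U_i^T\nabla f$. The symbols $x_k$ and $d_k$ are reserved for iterates and steps. The norm is Euclidean throughout. The blocks are the nodes of an undirected graph $G=(V,E)$ without loops.

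**ASSUMPTION 1.** *There are constants $L_i\ge 0$ such that*

$$\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le L_i\|h\|\qquad\forall x\in\mathbb{R}^n,\ h\in\mathbb{R}^{n_i},\ i\in V,$$

*and $L_{ij}:=L_i+L_j>0$ for every $(i,j)\in E$.*

The feasible directions available to an edge $(i,j)$ form the subspace

$$S_{ij}=\{s\in S:\ s_l=0\ \text{ for all } l\notin\{i,j\}\}.$$

It is nonzero, since its dimension is at least $n_i+n_j-1$. Let $Q_{ij}$ be the orthogonal projector onto $S_{ij}$. This agrees with the matrix defined by an explicit formula in [1].

## 3. The random coordinate descent method.

Smoothness enters only through the following inequality, which is (3.1) of [1]. There it is deduced from a quoted Lipschitz estimate for pairs of blocks, a proof of which can be found in [4, Lemma 1]. We obtain it directly from a convex combination, a device familiar from parallel coordinate descent [10].

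**LEMMA 3.1.** *Let $f$ be convex and satisfy Assumption 1. For all $(i,j)\in E$, $x\in\mathbb{R}^n$ and $s\in S_{ij}$,*

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac{L_{ij}}{2}\|s\|^2. \tag{3.1}$$

*Proof.* We may take $L_i,L_j>0$, by increasing them slightly and passing to the limit. Integrating Assumption 1 along a segment gives $f(x+U_lh)\le f(x)+\langle\nabla_lf(x),h\rangle+\frac{L_l}{2}\|h\|^2$. The weights $\theta_l=L_l/L_{ij}$, $l\in\{i,j\}$, sum to one, so convexity gives

$$f(x+s)\le\sum_{l\in\{i,j\}}\theta_l\,f\Big(x+\frac{U_ls_l}{\theta_l}\Big)\le f(x)+\langle\nabla f(x),s\rangle+\sum_{l\in\{i,j\}}\frac{L_l}{2\theta_l}\|s_l\|^2.$$

Since $L_l/\theta_l=L_{ij}$, this is (3.1). ∎

Fix a probability distribution $(p_{ij})$ on $E$ and a point $x_0\in S$. The method of [1] minimizes the right-hand side of (3.1) over a random subspace $S_{ij}$.

> **Method (RCD).** For $k=0,1,2,\dots$
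>
> 1) Draw $(i,j)\in E$ with probability $p_{ij}$, independently of the past.
>
> 2) Set $d_k=-\dfrac{1}{L_{ij}}Q_{ij}\nabla f(x_k)$ and $x_{k+1}=x_k+d_k$.

All iterates lie in $S$. Each takes finitely many values, so all expectations below are finite.

### 3.1. Rate of convergence in expectation.

The mean step is

$$\mathbb{E}[d_k\mid x_k]=-Q\nabla f(x_k),\qquad\text{where}\quad Q=\sum_{(i,j)\in E}\frac{p_{ij}}{L_{ij}}Q_{ij}. \tag{3.2}$$

The matrix $Q$ is symmetric positive semidefinite, and $Qa=0$. Hence its second smallest eigenvalue $\lambda_2(Q)$ is positive exactly when $\ker Q=\operatorname{span}\{a\}$. In that case $Q$ has range $S$, and its pseudoinverse $Q^\dagger$ satisfies

$$QQ^\dagger s=s,\qquad 0\le s^TQ^\dagger s\le\frac{\|s\|^2}{\lambda_2(Q)}\qquad\forall s\in S. \tag{3.3}$$

The next lemma, corresponding to [1, Lemma 3.2], shows that this is the usual situation. It is not used in the proof of the rate.

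**LEMMA 3.2.** *If $G$ is connected, $p_{ij}>0$ on $E$, and every block $a_i$ is nonzero, then $\lambda_2(Q)>0$.*

*Proof.* If $Qv=0$, then $\sum\frac{p_{ij}}{L_{ij}}\|Q_{ij}v\|^2=v^TQv=0$. So $v\perp S_{ij}$ for every edge, which means that $(v_i,v_j)=t_{ij}(a_i,a_j)$ for some scalar $t_{ij}$. Edges meeting at a node $i$ have the same scalar, because $a_i\neq0$. By connectivity, $v$ is a multiple of $a$. ∎

Some condition on $a$ is needed here, although none is stated in [1]. For the path $1-2-3$ with scalar blocks and $a=(1,0,1)^T$, we have $S_{12}=S_{23}$, so $Q$ has rank one and $\lambda_2(Q)=0$.

Put $\phi_k=\mathbb{E}[f(x_k)]$ and

$$R(x_0)=\sup\{\|x-x^*\|:\ x\in S,\ f(x)\le f(x_0),\ x^*\in X^*\}.$$

Admitting infeasible $x$ in this definition could only enlarge the radius, so the theorem covers that reading of [1] as well.

**THEOREM 3.3.** *Let $f$ be convex and satisfy Assumption 1. Suppose that $X^*\neq\emptyset$, $x_0\in S$ and $\lambda_2(Q)>0$. Then the iterates of (RCD) satisfy*

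$$\sum_{k=0}^\infty(\phi_k-f^*)\le\frac{R^2(x_0)}{\lambda_2(Q)}\qquad\text{and}\qquad \phi_k-f^*\le\frac{R^2(x_0)}{\lambda_2(Q)\,(k+1)}\quad\forall k\ge0. \tag{3.4}$$

*In particular, (1.1) holds for all $k\ge1$.*

*Proof.* Fix $x^*\in X^*$, and write $R=R(x_0)$, $\lambda=\lambda_2(Q)$ and $L=\min_{(i,j)\in E}L_{ij}$. We may assume $R<\infty$.

*The step lengths.* Since $Q_{ij}$ is an orthogonal projector, a step on the edge $(i,j)$ satisfies $\langle\nabla f(x_k),d_k\rangle=-L_{ij}\|d_k\|^2$. So (3.1) gives

$$f(x_{k+1})\le f(x_k)-\frac L2\|d_k\|^2. \tag{3.5}$$

Take an edge with $L_{ij}=L$ and a vector $s\in S_{ij}$ with $\frac L2\|s\|^2=f(x_0)-f^*$. By (3.1) at $x^*$ and (2.2), we have $f(x^*+s)\le f(x_0)$. Hence $\|s\|\le R$. Summing (3.5), we find that along every run

$$\sum_{k=0}^\infty\|d_k\|^2\le\frac2L\big(f(x_0)-f^*\big)=\|s\|^2\le R^2. \tag{3.6}$$

*The distance to $x^*$.* Let $r_k=(x_k-x^*)^TQ^\dagger(x_k-x^*)\ge0$. Expand $r_{k+1}$, and apply (3.2), (3.3) and the convexity of $f$:

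$$\begin{aligned}\mathbb{E}[r_{k+1}\mid x_k]&=r_k-2\langle\nabla f(x_k),x_k-x^*\rangle+\mathbb{E}[d_k^TQ^\dagger d_k\mid x_k]\\&\le r_k-2\big(f(x_k)-f^*\big)+\frac1\lambda\,\mathbb{E}[\|d_k\|^2\mid x_k].\end{aligned}$$

Take expectations and sum over $k$. Using $r_0\le R^2/\lambda$ and (3.6), we get

$$2\sum_{k=0}^\infty(\phi_k-f^*)\le r_0+\frac1\lambda\,\mathbb{E}\sum_{k=0}^\infty\|d_k\|^2\le\frac{2R^2}{\lambda}.$$

This is the first inequality in (3.4). The terms $\phi_k-f^*$ are nonnegative, and by (3.5) they are nonincreasing. So $(k+1)(\phi_k-f^*)$ is at most their sum, which gives the second inequality. ∎

The proof uses only the distances from the level set to one fixed minimizer. It also allows some $p_{ij}$ to vanish, as may happen when $\lambda_2(Q)$ is maximized by the semidefinite program of [1, Theorem 3.4].

### 3.2. Comparison with the recursive proof.

The proof in [1] splits the gradient along $a$ and $S$, and bounds the second component from below by the Cauchy–Schwarz inequality. It then passes to expectations by Jensen's inequality and arrives at

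$$\Delta_{k+1}\le\Delta_k-c\,\Delta_k^2,\qquad \Delta_k=\phi_k-f^*,\quad c=\frac{\lambda_2(Q)}{2R^2(x_0)}. \tag{3.7}$$

The recursion is then solved by appeal to the analysis of the gradient method. The proof above replaces all of these steps by the test point $x^*+s$ and the expansion of $r_{k+1}$. Its inequalities are linear in the gap, so they can be averaged and added as they stand.

Moreover, (3.7) alone cannot imply (1.1). A sequence that satisfies (3.7) with equality and has $0<c\Delta_0<1$ decreases to zero, and

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}=\frac{c}{1-c\Delta_k}\longrightarrow c.$$

Hence $k\Delta_k\to1/c=2R^2(x_0)/\lambda_2(Q)$, which is twice the constant in (1.1). Theorem 3.3 shows that the constant stated in [1] is nevertheless valid.

## 4. Conclusion.

For convex, block-wise smooth objectives and any sampling with $\lambda_2(Q)>0$, the rate of Necoara and Patrascu follows from two telescoping sums. The first bounds the squared step lengths by $R^2(x_0)$. The second turns that bound into a bound on the sum of the expected gaps. This gives their theorem with its stated constant, and with $k+1$ in place of $k$.
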